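# Exact characterization for higher-order subdifferentials of the minimal time function

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be a closed set and $U$ a bounded closed convex set in a real normed space. At a point outside $S$ where the minimal time function has a finite value $r$, Sun and He described its Fréchet and proximal subdifferentials through the sublevel set $S(r)$. We extend their formulas from linear functionals to $C^{1,1}$ test functions and to remainders of arbitrary order. The extended formula holds whenever an explicit modulus of $U$ is of the order of the remainder. In every normed space of dimension at least three, this condition is also necessary for the existence of any formula in terms of $S(r)$ and $U$ that is valid for all targets. As an application, we compute the second-order subjet under a strong exposure condition on $U$, which is necessary in the same sense in Hilbert spaces of dimension at least three.

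**Keywords** Minimal time function · Subdifferential · Subjet · Normal cone

## 1 Introduction

Let $X$ be a real normed space, $S\subset X$ a nonempty closed set, and $U\subset X$ a nonempty bounded closed convex set. The minimal time function with target $S$ and dynamics $U$ is
$$\Gamma_{S|U}(x):=\inf\{t\ge0:S\cap(x+tU)\ne\emptyset\}.$$
Outside $S$ it equals $\inf_{s\in S}\rho_U(s-x)$, where $\rho_U$ is the Minkowski function of $U$. The closed unit ball gives the distance function of $S$, and $U=\{0\}$ gives the indicator function $I_S$. Write
$$S(r):=\{y:\Gamma_{S|U}(y)\le r\},\qquad H(\xi):=\sup_{u\in U}\langle-\xi,u\rangle\quad(\xi\in X^*).$$

For $x\notin S$ with $r:=\Gamma_{S|U}(x)<\infty$, the Fréchet and proximal subdifferentials are
$$\partial^F\Gamma_{S|U}(x)=N^F_{S(r)}(x)\cap\{H=1\},\qquad \partial^P\Gamma_{S|U}(x)=N^P_{S(r)}(x)\cap\{H=1\}.\tag{1.1}$$
Colombo and Wolenski [3] obtained such formulas in Hilbert spaces when $0\in\operatorname{int}U$. Jiang and He [7] proved them in normed spaces under a calmness condition, which Sun and He [14] removed. Nam and Cuong [10] then treated singular, $\varepsilon$-Fréchet and one-sided limiting subgradients without calmness. There are related results for unbounded dynamics [11], infimal convolutions [6], collections of dynamics [13] and differential inclusions [12, 15].

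These results describe the linear term of a lower expansion of the minimal time function. Second-order subjets of value functions have been studied through their propagation along optimal trajectories [2], but we know of no counterpart of (1.1) for terms of order two or more. This paper determines how much of a lower expansion of $\Gamma_{S|U}$ at $x$ can be read from $S(r)$.

Let $\mathcal R$ be a class of remainders: $o(t^\alpha)$, $O(t^\alpha)$, or no remainder at all. Let $\partial^{\mathcal R}\Gamma_{S|U}(x)$ consist of the $C^{1,1}$ functions $\varphi$ with $\varphi(0)=0$ that minorize $\Gamma_{S|U}(x+\cdot)-r$ near $0$ up to such a remainder, and let $N^{\mathcal R}$ denote the corresponding normal set. Our formula is
$$\varphi\in\partial^{\mathcal R}\Gamma_{S|U}(x)\iff\Lambda\varphi\in N^{\mathcal R}_{S(r)\times\mathbb R}(x,0),\tag{1.2}$$
where
$$\Lambda\varphi(h,t):=\begin{cases}\sup_{u\in U}\varphi(h-tu)-t,&t\ge0,\\ \inf_{u\in U}\varphi(h-tu)-t,&t\le0.\end{cases}$$
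Its validity is governed by the following modulus, in which $\xi=\varphi'(0)$:
$$\Omega_\xi(t):=\sup\Big\{t\big[H(\eta+\zeta)+H(\eta-\zeta)-2H(\eta)\big]-\|\zeta\|^2:\ \eta,\zeta\in X^*,\ \|\eta-\xi\|\le t\Big\}.\tag{1.3}$$
For $x\notin S$ with $r<\infty$, we prove the following.

1. Formula (1.2) holds if $\Omega_\xi\in\mathcal R$ (Theorem 3.1). Since $\Omega_\xi(t)=O(t^2)$ for every $U$, this contains both formulas (1.1) with no added assumption. If $\varphi$ solves $H(\varphi')=1$ to the appropriate order, a simpler formula holds for every $U$ and every $\mathcal R$ (Theorem 3.2).

2. If $\dim X\ge3$, $H(\xi)=1$ and $\Omega_\xi\notin\mathcal R$, then (1.2) fails for some target. In fact, two targets with the same set $S(r)$ have different lower expansions with slope $\xi$ (Theorem 4.1). For distance functions in $\ell^p$, $1<p<\infty$, and $\mathcal R=o(t^\alpha)$, $\alpha\ge2$, formula (1.2) holds without exception if and only if $(\alpha-2)(p-2)<2$.

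3. If the slices of $U$ cut by $-\xi$ have diameters tending to zero, the second-order subjets with slope $\xi$ are given by an explicit Schur complement formula (Theorem 5.1). In Hilbert spaces of dimension at least three, for any other $\xi$ with $H(\xi)=1$, these subjets are not determined by $S(r)$ and $U$ (Theorem 5.2).

The formulas also hold in dimension two, but we make no claim of necessity there.

The device of moving a point along $U$ into $S(r)$ comes from the proofs of (1.1) in [7, 14]. The transform $\Lambda$ combines the forward and backward Hopf–Lax operators. Composing such operators is a familiar idea in regularization [8] and in the reversibility theory of Hamilton–Jacobi equations [1, 5].

Section 2 fixes notation and gives two lemmas. The formulas are proved in Section 3 and the necessity of the condition in Section 4. Section 5 treats second-order subjets.

## 2 Preliminaries

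We write $\Gamma:=\Gamma_{S|U}$ and fix $M\ge1$ with $\|u\|\le M$ on $U$. The function $H$ is sublinear and $M$-Lipschitz. For $\eta,\zeta\in X^*$ and $u\in U$, put
$$g_\eta(u):=H(\eta)+\langle\eta,u\rangle,\qquad\Delta(\eta,\zeta):=H(\eta+\zeta)+H(\eta-\zeta)-2H(\eta).$$
Then $\inf_Ug_\eta=0$ and $0\le\Delta(\eta,\zeta)\le2M\|\zeta\|$. Define
$$D(\xi):=\lim_{\varepsilon\to0+}\operatorname{diam}\{u\in U:g_\xi(u)\le\varepsilon\}.$$
Open balls are denoted by $\mathbb B(x;\delta)$, and $X\times\mathbb R$ has the norm $\|h\|+|t|$.

A *remainder class* $\mathcal R$ is one of the following sets of nondecreasing functions $\omega:[0,\infty)\to[0,\infty)$, specified by their behavior as $t\to0+$:

- the class $o(t^\alpha)$, where $\alpha\ge1$;
- the class $O(t^\alpha)$, where $\alpha>1$;
- the class $\mathbf 0$ of functions vanishing near $0$.

Each class is contained in $o(t)$ and is closed under sums and under $\omega\mapsto C\omega(C\,\cdot)$, $C>0$.

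A *test function* is a real function $\varphi$ on an open ball about $0\in X$ that has a Lipschitz Fréchet derivative and satisfies $\varphi(0)=0$. For $f:X\to(-\infty,\infty]$ finite at $x$, let $\partial^{\mathcal R}f(x)$ be the set of test functions $\varphi$ such that, for some $\omega\in\mathcal R$,
$$f(x+h)-f(x)\ge\varphi(h)-\omega(\|h\|)\quad\text{for all small }h.$$
For a subset $E$ of a normed space and $z\in E$, let $N^{\mathcal R}_E(z)$ be the set of real functions $\Phi$, defined near $0$, such that for some $\omega\in\mathcal R$,
$$\Phi(h)\le\omega(\|h\|)\quad\text{for all small }h\text{ with }z+h\in E.$$
For $\mathcal R=o(t)$, the continuous linear members of these sets are the Fréchet subgradients and normals. For $\mathcal R=O(t^2)$, they are the proximal ones. The polynomials of degree at most $k$ in $\partial^{o(t^k)}f(x)$ are the lower Taylor polynomials of order $k$.

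**Lemma 2.1** *Let $x\notin S$. There is $\delta>0$ such that for all $y\in\mathbb B(x;\delta)$ and $t\in[0,\delta)$,*
$$\sup_{u\in U}\Gamma(y-tu)\le\Gamma(y)+t,\qquad\inf_{u\in U}\Gamma(y+tu)\le\Gamma(y)-t.$$

*Proof* Let $\delta:=\operatorname{dist}(x,S)/(1+M)$. We may assume $\Gamma(y)<\infty$. Suppose $y+qv\in S$ with $q\ge0$ and $v\in U$. By convexity $tu+qv\in(t+q)U$, so $\Gamma(y-tu)\le q+t$ for all $u\in U$. Also $Mq\ge\operatorname{dist}(y,S)>M\delta$. Hence $q>t$ and $\Gamma(y+tv)\le q-t$. Take the infimum over such $q$. □

The next lemma isolates an idea of [14]: the lower calmness estimate follows from the normal inequality and need not be assumed.

**Lemma 2.2** *Let $r:=\Gamma(x)<\infty$, let $\varphi$ be a test function, and put $K:=\|\varphi'(0)\|+2$. Suppose there is $\omega\in\mathcal R$ such that $\varphi(h)\le\tau+\omega(\|h\|)$ for all small $h$ and all $\tau\in\mathbb R$ satisfying*
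$$|\tau|\le K\|h\|,\qquad\Gamma(x+h)<r+\tau.\tag{2.1}$$
*Then $\varphi\in\partial^{\mathcal R}\Gamma(x)$.*

*Proof* For small $h\ne0$ we have $|\varphi(h)|\le(K-1)\|h\|$ and $\omega(\|h\|)<\|h\|$. Thus $\tau=-K\|h\|$ cannot satisfy (2.1), which means that $\Gamma(x+h)-r\ge-K\|h\|$. If $\Gamma(x+h)-r\ge K\|h\|$, then $\Gamma(x+h)-r\ge\varphi(h)$. Otherwise, let $\tau$ decrease to $\Gamma(x+h)-r$. □

## 3 Higher-order subdifferentials of the minimal time function

We first express $\Omega_\xi$ in terms of $U$. The computation is a variant of the classical duality between moduli of smoothness and convexity; see [9, Section 1.e].

**Lemma 3.1** *For $\xi\in X^*$ and $t\ge0$,*
$$\Omega_\xi(t)=\sup\Big\{\frac{t^2}4\|u-v\|^2-t\big(g_\eta(u)+g_\eta(v)\big):u,v\in U,\ \|\eta-\xi\|\le t\Big\}.\tag{3.1}$$
*The function $\Omega_\xi$ is nondecreasing, $0\le\Omega_\xi(t)\le M^2t^2$, and $\Omega_\xi(t)/t^2\to D(\xi)^2/4$ as $t\to0+$.*

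*Proof* The definition of $H$ gives
$$\Delta(\eta,\zeta)=\sup_{u,v\in U}\big[\langle\zeta,v-u\rangle-g_\eta(u)-g_\eta(v)\big].\tag{3.2}$$
Since $\sup_\zeta(t\langle\zeta,w\rangle-\|\zeta\|^2)=t^2\|w\|^2/4$, we obtain (3.1) and the upper bound. Monotonicity and nonnegativity follow from (1.3).

Taking $\eta=\xi$ in (3.1) gives $\Omega_\xi(t)\ge t^2D(\xi)^2/4$. Conversely, a term of (3.1) can be positive only if $g_\eta(u),g_\eta(v)\le M^2t$. As $|g_\eta-g_\xi|\le2Mt$, this yields
$$\Omega_\xi(t)\le\frac{t^2}{4}\big(\operatorname{diam}\{u\in U:g_\xi(u)\le3M^2t\}\big)^2,$$
and the limit follows. □

**Theorem 3.1** *Let $x\notin S$ and $r:=\Gamma(x)<\infty$. Let $\mathcal R$ be a remainder class, $\varphi$ a test function and $\xi:=\varphi'(0)$. Then*
$$\varphi\in\partial^{\mathcal R}\Gamma(x)\ \Longrightarrow\ \Lambda\varphi\in N^{\mathcal R}_{S(r)\times\mathbb R}(x,0)\ \Longrightarrow\ H(\xi)=1.$$
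*If $\Omega_\xi\in\mathcal R$, the first implication is an equivalence.*

*Proof* Let $\varphi\in\partial^{\mathcal R}\Gamma(x)$, with remainder $\omega$. For small $h$ and $t\ge0$ with $x+h\in S(r)$, Lemma 2.1 gives
$$\sup_{u\in U}\varphi(h-tu)\le t+\omega(\|h\|+Mt),\qquad\inf_{u\in U}\varphi(h+tu)\le-t+\omega(\|h\|+Mt).$$
Thus $\Lambda\varphi(h,\pm t)\le\omega(\|h\|+Mt)$, which proves the first implication. The second follows from $\Lambda\varphi(0,t)=t(H(\xi)-1)+O(t^2)$, which holds for both signs of $t$.

Now assume $\Omega_\xi\in\mathcal R$ and $\Lambda\varphi\in N^{\mathcal R}_{S(r)\times\mathbb R}(x,0)$, with remainder $\omega$. Let $L\ge1$ be a Lipschitz constant of $\varphi'$. Take $K$ as in Lemma 2.2, a small $h$, and $\tau$ satisfying (2.1). For every $u\in U$ we have $\|h+\tau u\|+|\tau|\le3KM\|h\|$. There are two cases.

(i) $\tau\ge0$. By Lemma 2.1, $x+h+\tau u\in S(r)$ for some $u\in U$. Hence
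$$\varphi(h)-\tau\le\Lambda\varphi(h+\tau u,\tau)\le\omega(3KM\|h\|).$$

(ii) $\tau=-s<0$. By Lemma 2.1, $x+h-sv\in S(r)$ for every $v\in U$. Hence
$$\inf_{u\in U}\varphi(h+s(u-v))+s=\Lambda\varphi(h-sv,-s)\le\omega(3KM\|h\|).\tag{3.3}$$
Put $\eta:=\varphi'(h)$ and $t:=2LK\|h\|$, so that $\|\eta-\xi\|\le t$ and $2Ls\le t$. Taylor's inequality and (3.1) give, for all $u,v\in U$,
$$\begin{aligned}\varphi(h)-\varphi(h+s(u-v))&\le\frac L2s^2\|u-v\|^2-s\big(g_\eta(u)-g_\eta(v)\big)\\&\le\frac st\Big[\frac{t^2}4\|u-v\|^2-t\big(g_\eta(u)+g_\eta(v)\big)\Big]+2sg_\eta(v)\\&\le\Omega_\xi(t)+2sg_\eta(v).\end{aligned}$$
Combine this with (3.3) and let $g_\eta(v)\to0$.

In both cases,
$$\varphi(h)\le\tau+\omega(3KM\|h\|)+\Omega_\xi(2LK\|h\|).$$
Lemma 2.2 completes the proof. □

**Remark 3.1** By Lemma 3.1, the condition $\Omega_\xi\in\mathcal R$ is automatic for $\mathcal R=o(t^\alpha)$ with $\alpha<2$ and for $\mathcal R=O(t^\alpha)$ with $\alpha\le2$. For linear $\varphi=\xi$,
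$$\Lambda\xi(h,t)=\langle\xi,h\rangle+t(H(\xi)-1).$$
The right side of (1.2) then says that $\xi\in N^{\mathcal R}_{S(r)}(x)$ and $H(\xi)=1$. The cases $o(t)$ and $O(t^2)$ are Theorems 3.1 and 4.1 of [14].

For test functions that solve the eikonal equation to sufficient accuracy, neither the transform nor a condition on $\Omega_\xi$ is needed.

**Theorem 3.2** *Let $x\notin S$ and $r:=\Gamma(x)<\infty$. Let $\varphi$ be a test function, and suppose there is $\omega\in\mathcal R$ such that $t\,|H(\varphi'(h))-1|\le\omega(t)$ whenever $t$ is small and $\|h\|\le t$. Then*
$$\varphi\in\partial^{\mathcal R}\Gamma(x)\iff\varphi\in N^{\mathcal R}_{S(r)}(x).$$

*Proof* The implication from left to right is immediate. For the converse, we may assume that $\omega$ also serves as the remainder in the normal inequality. Let $h$ be small, let $\tau$ satisfy (2.1), and put $t:=2KM\|h\|$. Then $t>0$ and $|\tau|\le t$. Every point $h+\sigma u$ with $|\sigma|\le|\tau|$ and $u\in U$ has norm at most $t$, so $|H(\varphi')-1|\le e:=\omega(t)/t$ at these points.

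(i) $\tau\ge0$. Choose $u\in U$ with $x+h+\tau u\in S(r)$. The mean value theorem gives
$$\varphi(h)\le\varphi(h+\tau u)+\tau(1+e)\le\tau+2\omega(t).$$

(ii) $\tau=-s<0$. Fix $n\ge1$. Put $h_0:=h$ and $h_{i+1}:=h_i-\frac snu_i$ for $0\le i<n$, where $u_i\in U$ satisfies $\langle-\varphi'(h_i),u_i\rangle\ge1-e-\frac1n$. These choices are possible because $h_i\in h-\frac{is}nU$ by convexity. Lemma 2.1 gives $x+h_n\in S(r)$. If $L$ is a Lipschitz constant of $\varphi'$, then
$$\omega(t)\ge\varphi(h_n)\ge\varphi(h)+s\Big(1-e-\frac1n\Big)-\frac{LM^2s^2}{2n}.$$
Letting $n\to\infty$ gives $\varphi(h)\le\tau+2\omega(t)$.

Lemma 2.2 now applies. □

## 4 Necessity of the condition on the dynamics

In this section $\dim X\ge3$, and $\xi\in X^*$ with $H(\xi)=1$ is fixed. The letter $C$ denotes positive constants depending only on $M$ and $\xi$. We construct two targets with a common sublevel set, and a test function that distinguishes them. The first lemma provides the targets.

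**Lemma 4.1** *Let $A_n^\pm$ be continuous affine functions with slopes $p_n^\pm\to\xi$ and with $0\le A_n^\pm(0)\to0$. Let $\lambda_n^\pm>0$ satisfy $\lambda_n^++\lambda_n^-\to1$ and*
$$H(p_n^\pm)=H(\lambda_n^+p_n^++\lambda_n^-p_n^-)=1.$$
*Put $A_n:=\lambda_n^+A_n^++\lambda_n^-A_n^-$ and*
$$m_1:=\min\{\xi,\ \inf_nA_n^+,\ \inf_nA_n^-\},\qquad m_2:=\min\{m_1,\ \inf_nA_n\},\qquad S_i:=\{m_i\le-1\}.$$
*Then the $m_i$ are Lipschitz, the $S_i$ are closed, and*
$$\Gamma_{S_i|U}=\max\{1+m_i,0\},\qquad\Gamma_{S_i|U}(0)=1,\qquad S_1(1)=S_2(1).$$

*Proof* The slopes are bounded and $m_i(0)=0$, so $m_i$ is Lipschitz and $S_i$ is closed. Since $A_n^\pm$ and $A_n$ converge pointwise to $\xi$, each value of $m_i$ is attained by one of the affine functions $A$ defining it. Thus $S_i$ is the union of the half-spaces $\{A\le-1\}$.

As $H=1$ at the slope of $A$, the minimal time function of $\{A\le-1\}$ is $\max\{1+A,0\}$. Taking the infimum over $A$ gives the formula for $\Gamma_{S_i|U}$. It follows that $S_i(1)$ is the union of the sets $\{A\le0\}$. Finally, $\{A_n\le0\}\subset\{A_n^+\le0\}\cup\{A_n^-\le0\}$. □

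The second lemma provides the slopes. It is the step that uses the dimension.

**Lemma 4.2** *For every sufficiently small $t>0$ with $\Omega_\xi(t)>0$, there are $p^\pm\in X^*$, $\lambda^\pm>0$, $\mu>0$ and $k\in X$ such that, with $\gamma:=\lambda^++\lambda^--1$,*

(a) $H(p^\pm)=H(\lambda^+p^++\lambda^-p^-)=1$;

(b) $\Omega_\xi(t)+\|p^+-p^-\|^2\le Ct\gamma$, $\ \|p^\pm-\xi\|^2\le Ct\mu$, $\ \gamma\le C\mu$, $\ \mu\le Ct$;

(c) $\langle\xi,k\rangle=1$, $\ \|k\|\le C$, $\ \langle p^\pm-\xi,k\rangle\ge\mu/2$.

*Proof* Choose $\eta_0,\zeta$ with $\|\eta_0-\xi\|\le t$ such that $\Delta_0:=\Delta(\eta_0,\zeta)$ satisfies
$$t\Delta_0\ge\|\zeta\|^2+\Omega_\xi(t)/2.\tag{4.1}$$
Since $\Delta_0\le2M\|\zeta\|$, we have $\|\zeta\|\le2Mt$ and $0<\Delta_0\le4M^2t$.

The space $E:=\operatorname{span}\{\xi,\zeta\}$ is a proper closed subspace of $X^*$. By Riesz's lemma there is a unit vector $\nu$ with $\operatorname{dist}(\nu,E)\ge1/2$. One of the two points $\eta_0\pm\frac{\Delta_0}{8M}\nu$, call it $\eta$, therefore satisfies $\operatorname{dist}(\eta,E)\ge\Delta_0/(16M)$. As $\Delta(\cdot,\zeta)$ is $4M$-Lipschitz,
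$$\Delta_0/2\le\Delta(\eta,\zeta)\le3\Delta_0/2.$$
Define
$$q^\pm:=\eta\pm\zeta,\qquad p^\pm:=\frac{q^\pm}{H(q^\pm)},\qquad\lambda^\pm:=\frac{H(q^\pm)}{2H(\eta)},\tag{4.2}$$
and let $\mu$ be the distance between the segment $[q^-,q^+]$ and the line $\mathbb R\xi$. The segment lies within $Ct$ of $\xi$, so $1/2\le H\le2$ on it for small $t$. Then (a) holds, and
$$\frac{\Delta_0}8\le\gamma=\frac{\Delta(\eta,\zeta)}{2H(\eta)}\le\frac{3\Delta_0}2,\qquad\frac{\Delta_0}{16M}\le\mu\le Ct.\tag{4.3}$$
Near $\xi$, the map $q\mapsto q/H(q)$ is Lipschitz and sends the points of $\mathbb R\xi$ to $\xi$. Hence $\|p^+-p^-\|\le C\|\zeta\|$ and $\|p^\pm-\xi\|\le C(\mu+2\|\zeta\|)$. Together with (4.1) and (4.3), this proves (b).

For (c), choose $k_0$ with $\langle\xi,k_0\rangle=1$ and $\|k_0\|\le2M$, which is possible since $\|\xi\|\ge1/M$. Put
$$Z:=\{k_0+w:w\in\ker\xi,\ \|w\|\le29M\},\qquad f^\pm(k):=\langle q^\pm,k\rangle-H(q^\pm).$$
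Let $\sigma\in[0,1]$ and $q:=\sigma q^++(1-\sigma)q^-$. Write $q=\beta\xi+q'$ with $\|q'\|=d:=\operatorname{dist}(q,\mathbb R\xi)\ge\mu$. For small $t$ we have $\beta>0$, so $H(q)\le\beta+Md$. Also $\langle q,k_0\rangle\ge\beta-2Md$. By the Hahn–Banach theorem, the restriction of $q$ to $\ker\xi$ has norm $d$. Therefore
$$\sup_{k\in Z}\langle q,k\rangle\ge H(q)+26M\mu.$$
The function $G(\sigma):=\sigma H(q^+)+(1-\sigma)H(q^-)-H(q)$ is concave and nonnegative on $[0,1]$. Hence $G(\sigma)\le2G(1/2)=\Delta(\eta,\zeta)\le24M\mu$, and so
$$\sup_{k\in Z}\big[\sigma f^+(k)+(1-\sigma)f^-(k)\big]\ge2\mu\quad\text{for all }\sigma\in[0,1].\tag{4.4}$$
If the convex set $\{(f^+(k),f^-(k)):k\in Z\}$ missed $(\mu,\infty)^2$, separation in $\mathbb R^2$ would give a $\sigma$ for which the supremum in (4.4) is at most $\mu$. Thus some $k\in Z$ satisfies $f^\pm(k)>\mu$. Dividing by $H(q^\pm)\le2$ proves (c). □

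The third lemma glues functions living at different scales. It needs no smoothness of the norm.

**Lemma 4.3** *Let $B:=\mathbb B(0;1)$, let $y_n\in B$ tend to $0$, and let $\psi_n:B\to[0,\infty)$ be $C^2$ functions such that*

(a) *$\psi_n$ vanishes near $0$ and $\psi_n(y_n)>0$;*

(b) *$\sup_B\|\psi_n'\|\to0$, and $\|\psi_n''\|\le L$ on $B$ for all $n$;*

(c) *for each $n$, $\sup\{\|\psi_n''(h)\|:\psi_n(h)\le\delta\}\to0$ as $\delta\to0+$.*

*Then there are a subsequence $(n_j)$ and a test function $\Psi$ on $B$ such that $\Psi'(0)=0$, $\Psi\ge\psi_{n_j}$ and $\Psi(y_{n_j})=\psi_{n_j}(y_{n_j})$ for all $j$.*

*Proof* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Starting from $n_1:=1$ and $\Psi_1:=\psi_1$, we define
$$\Psi_{j+1}:=\Psi_j+\chi_j\psi_{n_{j+1}},\qquad\chi_j:=\chi(\Psi_j/\delta_j),$$
with $\delta_j>0$ and $n_{j+1}>n_j$ chosen as follows.

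Suppose that $\Psi_1\le\dots\le\Psi_j$ are $C^2$, vanish near $0$, and satisfy $\Psi_i\ge\psi_{n_i}$ and $\|\Psi_i''\|\le L+2$. On the open set $\{\Psi_j<\min_{i<j}\delta_i\}$, understood as $B$ if $j=1$, we have $\Psi_j=\sum_{i\le j}\psi_{n_i}$. By (c), we can choose $\delta_j$ so that
$$\|\Psi_j''\|\le1\ \text{ on }\{\Psi_j\le2\delta_j\},\qquad2\delta_j\le\min_{i\le j}\psi_{n_i}(y_{n_i}).$$
The first two derivatives of $\chi_j$ are bounded on $B$, while $\psi_n$ and $\psi_n'$ tend to $0$ uniformly. Hence a large $n=n_{j+1}$ satisfies $\Psi_j(y_n)=0$ and, on $B$,
$$\psi_n\le\delta_j,\qquad\|(\chi_j\psi_n)'\|\le2^{-j},\qquad\|(\chi_j\psi_n)''\|\le L+1.$$
Where $\chi_j\ne1$ we have $\Psi_j>\delta_j\ge\psi_n$, so $\Psi_{j+1}\ge\psi_n$ on $B$. On $\{\Psi_j\le2\delta_j\}$ we have $\|\Psi_{j+1}''\|\le L+2$, and on the open complement $\Psi_{j+1}=\Psi_j$. This completes the induction.

The functions $\Psi_j$ and their first derivatives converge uniformly. The limit $\Psi$ majorizes every $\psi_{n_j}$, has an $(L+2)$-Lipschitz derivative, and satisfies $\Psi(0)=0$ and $\Psi'(0)=0$. Finally, $\Psi_i(y_{n_i})=\psi_{n_i}(y_{n_i})$, and this value never changes because $\chi_j(y_{n_i})=0$ for $j\ge i$. □

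**Theorem 4.1** *Let $\dim X\ge3$, $H(\xi)=1$ and $\Omega_\xi\notin\mathcal R$. Then there are closed sets $S_1,S_2$ and a test function $\varphi$ with $\varphi'(0)=\xi$ such that*
$$\Gamma_{S_1|U}(0)=\Gamma_{S_2|U}(0)=1,\qquad S_1(1)=S_2(1),\qquad\varphi\in\partial^{\mathbf 0}\Gamma_{S_1|U}(0)\setminus\partial^{\mathcal R}\Gamma_{S_2|U}(0).$$
*In particular, (1.2) fails for $S=S_2$ at $x=0$.*

*Proof* There is a sequence $t_n\to0+$ with $\Omega_\xi(t_n)>0$ such that
$$\omega(at_n)/\Omega_\xi(t_n)\to0\quad\text{for all }\omega\in\mathcal R\text{ and }a>0.\tag{4.5}$$
Indeed, for $\mathcal R=o(t^\alpha)$ choose $\Omega_\xi(t_n)/t_n^\alpha$ bounded away from zero, and for $\mathcal R=O(t^\alpha)$ let this ratio tend to infinity. For $\mathcal R=\mathbf 0$, any sequence $t_n\to0+$ will do.

Apply Lemma 4.2 with $t=t_n$ for large $n$. Omitting the index $n$, put
$$y:=-tk,\qquad\varepsilon:=t\mu/8,\qquad\kappa:=\min\{\varepsilon,t\gamma\},\qquad a^\pm(h):=\varepsilon+\langle\xi-p^\pm,h-y\rangle.$$
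Then $a^\pm(y)=\varepsilon$ and $-Ct^2\le a^\pm(0)\le-3\varepsilon$. The affine functions $A^\pm:=\xi-a^\pm$ have slopes $p^\pm$ and satisfy the assumptions of Lemma 4.1.

Let $\theta\in C^2(\mathbb R)$ vanish on $(-\infty,-1]$ and satisfy $\theta''(s)=\max\{1-|s|,0\}$. Then $\theta>0$ on $(-1,\infty)$, $\theta(s)=s$ for $s\ge1$, $0\le\theta'\le1$, and $0\le\theta(s)-\max\{s,0\}\le1/2$. Define
$$b:=a^-+\kappa\,\theta\Big(\frac{a^+-a^-}\kappa\Big),\qquad\psi:=\varepsilon\,\theta(b/\varepsilon).$$
We have $0\le b-\max\{a^+,a^-\}\le\kappa/2$. Thus $b(0)<-\varepsilon$, so $\psi$ vanishes near $0$, and
$$\psi\ge\max\{0,a^+,a^-\},\qquad\varepsilon\le\psi(y)\le\varepsilon+t\gamma/2.\tag{4.6}$$
At each point, $b'$ is a convex combination of $\xi-p^+$ and $\xi-p^-$. Lemma 4.2(b) gives $\|b'\|^2\le C\varepsilon$ and $\|b''\|\le\|p^+-p^-\|^2/\kappa\le C$. Hence
$$\|\psi'\|\le Ct,\qquad\|\psi''\|\le C\,(\theta'+\theta'')(b/\varepsilon).$$
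Since $(\theta'+\theta'')(s)\to0$ as $\theta(s)\to0$, the functions $\psi_n$ and the points $y_n$ satisfy the assumptions of Lemma 4.3.

Pass to the subsequence given by that lemma, put $\varphi:=\xi-\Psi$, and define $S_1,S_2$ by Lemma 4.1. By (4.6), $\varphi\le m_1\le\Gamma_{S_1|U}-1$ on $B$. Thus $\varphi\in\partial^{\mathbf 0}\Gamma_{S_1|U}(0)$.

On the other hand, for large $n$,
$$\Gamma_{S_2|U}(y_n)-1=m_2(y_n)\le A_n(y_n)=-(1+\gamma_n)(t_n+\varepsilon_n),$$
whereas $\varphi(y_n)\ge-t_n-\varepsilon_n-t_n\gamma_n/2$ by (4.6). Therefore
$$\varphi(y_n)-\big(\Gamma_{S_2|U}(y_n)-1\big)\ge t_n\gamma_n/2\ge\Omega_\xi(t_n)/C.$$
As $\|y_n\|\le Ct_n$, (4.5) shows that $\varphi\notin\partial^{\mathcal R}\Gamma_{S_2|U}(0)$.

Finally, Theorem 3.1 applied to $S_1$ gives $\Lambda\varphi\in N^{\mathcal R}_{S_1(1)\times\mathbb R}(0,0)$. Since $S_1(1)=S_2(1)$, formula (1.2) fails for $S_2$. □

**Corollary 4.1** *Let $X$ be $\ell^p$ or $\ell^p_n$ with $n\ge3$, where $1<p<\infty$. Let $U$ be the closed unit ball and $\alpha\ge2$. Formula (1.2) holds for all nonempty closed $S$, all $x\notin S$ and all test functions*

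- *with $\mathcal R=o(t^\alpha)$ if and only if $(\alpha-2)(p-2)<2$;*
- *with $\mathcal R=O(t^\alpha)$ if and only if $(\alpha-2)(p-2)\le2$;*
- *with $\mathcal R=\mathbf 0$ if and only if $p\le2$.*

*Proof* Here $H$ is the $\ell^q$ norm, where $q=p/(p-1)$. Both sides of (1.2) are false unless $\|\xi\|=1$. The standard estimate for the modulus of smoothness of $\ell^q$ [9, Section 1.e] and homogeneity give a constant $c_q$ with
$$\Delta(\eta,\zeta)\le c_q\|\zeta\|^{\min\{q,2\}}\quad\text{whenever }\|\eta\|\ge1/2.$$
If $p\le2$, it follows that $\Omega_\xi$ vanishes near $0$. If $p>2$, then for small $t$,
$$\Omega_\xi(t)\le\sup_{s\ge0}(c_qts^q-s^2)=O\big(t^{2/(2-q)}\big).$$
This order is attained. Take $\xi=\eta=e_1$ and $\zeta=se_2$ with $s=(t/2)^{1/(2-q)}$. For small $t$ we have $\Delta(\eta,\zeta)=2(1+s^q)^{1/q}-2\ge s^q$, so $\Omega_\xi(t)\ge s^2$. Since $2/(2-q)=2+2/(p-2)$, Theorems 3.1 and 4.1 give the result. □

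## 5 Second-order subjet of the minimal time function

The second-order subjet $J^{2,-}f(x)$ (see [4]) consists of the pairs $(\xi,Q)$, with $\xi\in X^*$ and $Q$ a bounded symmetric bilinear form, such that
$$f(x+h)\ge f(x)+\langle\xi,h\rangle+\tfrac12Q(h,h)-o(\|h\|^2).$$
For $x\in E$, put $N^2_E(x):=J^{2,-}I_E(x)$.

By Lemma 3.1, $\Omega_\xi\in o(t^2)$ exactly when $D(\xi)=0$. In that case the slices $\{u\in U:g_\xi(u)\le\varepsilon\}$ shrink to a point $\bar u$ of the completion of $X$, and we extend $Q$ to the completion by continuity. In a Banach space, the condition $D(\xi)=0$ says that $-\xi$ strongly exposes $U$ at $\bar u$. In finite dimensions, it says that $\xi$ has a unique minimizer on $U$.

**Theorem 5.1** *Let $x\notin S$, $r:=\Gamma(x)<\infty$ and $D(\xi)=0$. For a bounded symmetric bilinear form $Q$, put $\beta:=Q(\bar u,\bar u)$ and $l:=Q(\bar u,\cdot)$. Then $(\xi,Q)\in J^{2,-}\Gamma(x)$ if and only if*
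$$H(\xi)=1,\qquad\beta\le0,\qquad\Big(\xi,\ Q+\frac{l\otimes l}{\varepsilon-\beta}\Big)\in N^2_{S(r)}(x)\ \text{ for all }\varepsilon>0.\tag{5.1}$$

*Proof* By Theorem 3.1 we may assume $H(\xi)=1$. Put $\varphi(h):=\langle\xi,h\rangle+\frac12Q(h,h)$, $\sigma:=\|h\|+|t|$, and
$$\Phi(h,t):=\varphi(h)-t\,l(h)+\tfrac12\beta t^2.$$
For $u\in U$, direct computation gives
$$\varphi(h-tu)-t=\Phi(h,t)-t\big(g_\xi(u)+R(u)\big),\qquad R(u):=\tfrac12Q\big(u-\bar u,\ 2h-t(u+\bar u)\big).$$
Thus $\Lambda\varphi(h,t)=\Phi(h,t)-t\inf_U(g_\xi+R)$ for both signs of $t$, and $|R(u)|\le M\|Q\|\sigma\|u-\bar u\|$.

Letting $g_\xi(u)\to0$ shows that the infimum is at most $0$. For each $\delta>0$, the function $g_\xi$ is bounded away from zero on $\{u\in U:\|u-\bar u\|>\delta\}$. Hence the infimum is at least $-M\|Q\|\sigma\delta$ for small $\sigma$. It follows that $\Lambda\varphi=\Phi+o(\sigma^2)$. By Theorem 3.1, $(\xi,Q)\in J^{2,-}\Gamma(x)$ if and only if
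$$\Phi(h,t)\le o(\sigma^2)\quad\text{as }\sigma\to0\text{ with }x+h\in S(r).\tag{5.2}$$

Taking $h=0$ in (5.2) gives $\beta\le0$, so we may assume this as well. For $\varepsilon>0$,
$$\Phi(h,t)-\frac\varepsilon2t^2\le\varphi(h)+\frac{l(h)^2}{2(\varepsilon-\beta)},\tag{5.3}$$
with equality at $t=-l(h)/(\varepsilon-\beta)$. This value of $t$ is $O(\|h\|)$, so (5.2) implies (5.1). Conversely, (5.1) and (5.3) give $\Phi(h,t)\le\varepsilon\sigma^2$ for all small $h$ with $x+h\in S(r)$. As $\varepsilon$ is arbitrary, (5.2) follows. □

The test function in Theorem 4.1 need not be a polynomial. At order two in a Hilbert space, it can be chosen quadratic. Subjets do not change under equivalent renorming, so the next result also covers all finite-dimensional normed spaces of dimension at least three.

**Theorem 5.2** *Let $X$ be a Hilbert space with $\dim X\ge3$, and let $H(\xi)=1$ and $D(\xi)>0$. Then there are closed sets $S_1,S_2$ and a bounded symmetric bilinear form $Q$ such that*
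$$\Gamma_{S_1|U}(0)=\Gamma_{S_2|U}(0)=1,\qquad S_1(1)=S_2(1),\qquad(\xi,Q)\in J^{2,-}\Gamma_{S_1|U}(0)\setminus J^{2,-}\Gamma_{S_2|U}(0).$$

*Proof* Write $D:=D(\xi)$ and let $t_n\to0+$. By (3.2), there are unit vectors $w_n\in X^*$ with $\Delta(\xi,t_nw_n)\ge Dt_n/2$. We may assume that $w_n$ converges weakly to some $w$. Choose $\nu,\nu'\in X^*$ of norm at most $D/(24M)$ such that $\xi$, $w+\nu'$ and $\nu$ are linearly independent. Put
$$\eta_n:=\xi+t_n\nu,\qquad\zeta_n:=t_n(w_n+\nu').$$
Since $H$ is $M$-Lipschitz, $\Delta(\eta_n,\zeta_n)\ge Dt_n/4$. For large $n$, define $p_n^\pm$ and $\lambda_n^\pm$ by (4.2). With $c:=D/16$, we have
$$ct_n\le\gamma_n:=\lambda_n^++\lambda_n^--1\to0.$$

The functionals $\pi_n^\pm:=(\xi-p_n^\pm)/t_n$ are bounded. Along a subsequence they converge weakly to $\pi^\pm=c^\pm\xi-\nu\mp(w+\nu')$, where $c^\pm:=\lim(H(\eta_n\pm\zeta_n)-1)/t_n$. Thus $\xi,\pi^+,\pi^-$ are linearly independent, and so are their restrictions to some three-dimensional subspace of $X$. Solving linear systems in that subspace gives, for large $n$, vectors $k_n\to k$ with
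$$\langle\xi,k_n\rangle=\langle\xi,k\rangle=1,\qquad\langle\pi_n^\pm,k_n\rangle=\langle\pi^\pm,k\rangle=0.$$

Put $A_n^\pm:=p_n^\pm+ct_n^2/4$ and $Ph:=h-\langle\xi,h\rangle k$. We have $\langle\pi_n^\pm,h\rangle=\langle\pi_n^\pm,Ph\rangle+\langle\xi,h\rangle\langle\pi_n^\pm,k\rangle$, and $\langle\pi_n^\pm,k\rangle\to0$. Hence there is $L>0$ such that, for all large $n$ and all $h$,
$$\langle\xi,h\rangle-A_n^\pm(h)=t_n\langle\pi_n^\pm,h\rangle-\frac c4t_n^2\le\frac1c\langle\pi_n^\pm,h\rangle^2\le\Psi(h):=L\|Ph\|^2+\frac c4\langle\xi,h\rangle^2.$$
Discard the remaining indices and define $S_1,S_2$ by Lemma 4.1. The quadratic polynomial $\varphi:=\xi-\Psi$ satisfies $\varphi\le m_1\le\Gamma_{S_1|U}-1$.

At $y_n:=-t_nk_n$ we have $\varphi(y_n)=-t_n-\frac c4t_n^2+o(t_n^2)$, whereas
$$\Gamma_{S_2|U}(y_n)-1\le(1+\gamma_n)\Big(-t_n+\frac c4t_n^2\Big)\le-t_n-\frac{3c}4t_n^2+o(t_n^2).$$
Since $\|y_n\|=O(t_n)$, the symmetric form defined by $Q(h,h)=-2\Psi(h)$ has the required properties. □
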